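\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\RDE}{R^{\mathrm{DE}}}
\newcommand{\lb}{\bar\lambda}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\edge}{edge}
\allowdisplaybreaks

\title{Double Descent in Quantum Kernel Ridge Regression\\ with Finitely Many Shots}
\author{Claude}
\date{Autonomous unpublished manuscript}

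\begin{document}
\maketitle

\begin{abstract}
On a quantum device, each entry of a kernel matrix is an average of finitely many measurement outcomes.
Kamisoyama, Nagano, and Terashi derived a deterministic equivalent for the test risk of quantum kernel ridge regression (QKRR) with an exact kernel and a fixed ridge $\lambda$.
We prove a nonasymptotic deterministic equivalent that allows any number $S\ge1$ of shots per entry and a ridge that vanishes with the sample size $N$.
It holds for every quantum feature map and input distribution, provided that $\lambda\ge N^{-1+c}$ and that $\lambda$ exceeds an explicit critical ridge by a constant factor.
Under a fourth-moment condition, which we verify for state designs and a tensor product circuit, it also reaches the interpolation peak.
Shot noise lowers the effective regularization and creates a singularity at a positive ridge.
For the SWAP test, any concentrated kernel, and $S\le N^{1-c}$, this singularity lies at $\lambda\sim2/\sqrt{NS}$.
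We compute the risk above it and prove that, with noisy labels, the risk diverges at and below it.
\end{abstract}

\section{Introduction}
A quantum kernel method estimates overlaps of data-encoding states on a quantum computer and leaves the fitting to a classical one~\cite{havlicek}.
Its accuracy depends on two resources: the number $N$ of training samples and the number $S$ of shots spent on each overlap.
This paper determines the test risk of QKRR as a function of both.

\subsection{Double Descent in Classical Ridge Regression}
The test risk of weakly regularized regression peaks when the feature dimension $p$ is close to $N$~\cite{belkin}.
Random matrix theory describes the curve by the deterministic equivalent (DE)
\begin{equation}\label{eq:classical}
 R\approx\frac{\sigma^2+\kappa^2\beta_*\T(\Sigma+\kappa)^{-2}\beta_*}{1-\df_2(\kappa)/N},
 \qquad \lambda=\kappa\Big(1-\frac{\df_1(\kappa)}N\Big).
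\end{equation}
Here $\Sigma$ is the second-moment matrix of the features, $\df_j(\kappa)=\Tr[\Sigma^j(\Sigma+\kappa)^{-j}]$, $\beta_*=\Sigma^{1/2}\theta_*$ encodes the target vector $\theta_*$, and $\sigma^2$ is the variance of the label noise.
The formula was proved first in the proportional regime~\cite{dobriban,hastie} and then in dimension-free form~\cite{chengmontanari,misiakiewicz}.
Recent work treats general spectral filters~\cite{cheng} and local laws for nonseparable features~\cite{fan}.
These results concern an exactly known Gram matrix, and they assume independent coordinates or concentration of quadratic forms.

\subsection{Double Descent and Shot Noise in Quantum Machine Learning}
Kempkes \emph{et al.}~\cite{kempkes} exhibited double descent in ridgeless quantum kernel regression.
Kamisoyama, Nagano, and Terashi~\cite[Theorem~1]{knt} proved Eq.~\eqref{eq:classical} for QKRR with fixed $\lambda>0$, $p\asymp N$, a target vector of bounded norm, and features that are Lipschitz functions of a Gaussian vector.
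They leave two problems open.

\paragraph{Regularization:}
A fidelity kernel has $\Tr\Sigma=1$.
At fixed $\lambda$, this forces $\kappa\to\lambda$ and $\df_2/N\to0$~\cite[Corollary~2]{knt}.
The peak can be seen only if $\lambda$ vanishes as $N$ grows.

\paragraph{Measurement Noise:}
Their theorem assumes $S=\infty$.
For finite $S$, upper bounds on the prediction error are available~\cite{wangdu,wangqi}; the one in Ref.~\cite{wangqi} approaches its exact-kernel value when $S\ge N^{2+c}$.
Kernel concentration is known to make polynomially many shots uninformative for polynomially many samples~\cite{thanasilp}.
J\"ager \emph{et al.}~\cite{jager} model the estimation error as a Wigner matrix to choose a diagonal shift.
Closest in aim are the studies of shot noise in quantum reservoirs and extreme learning machines~\cite{hugao,meyer,lomonaco}.
There the noise enters the \emph{features}, so the Gram matrix stays positive semidefinite and the noise can act as a regularizer.
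In a kernel method, the noise enters each \emph{pair} of samples separately and can make the Gram matrix indefinite.
We know of no earlier deterministic equivalent for the test risk in this setting.

\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{Finite-Shot Test-Risk DE (Section~\ref{sec:main}):}
Theorem~\ref{thm:main} gives a DE with a finite-sample error bound, for any $S$ and for vanishing $\lambda$.
It needs no latent Gaussian model, Lipschitz condition, proportional limit, or well-specified target.
Theorem~1 of Ref.~\cite{knt} is a special case.
\item \textbf{A Sharp Critical Ridge (Section~\ref{sec:sharp}):}
The DE applies above a critical ridge $\lambda_c$.
For two broad classes of models, Theorem~\ref{thm:sharp} shows that the actual risk diverges throughout $[0,\lambda_c]$.
\item \textbf{Explicit Feature Maps (Section~\ref{sec:examples}):}
For state $4$-designs and the tensor product ansatz, the error is exponentially small in the number of qubits, on a range of ridges that reaches the interpolation peak.
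\end{enumerate}
Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:conclusion} discusses what remains open.
The appendices contain a table of notations and all proofs.

\section{Problem Setup}\label{sec:setup}
We describe the feature map, then the measurements, and then the risk.

\subsection{Quantum Feature Vectors}
Let $(u_i,y_i)$, $i\le N$, be independent copies of $(u,y)\in\mathcal U\times\R$, with $N\ge5$.
We assume only that $y$ has a finite fourth moment, and we scale it so that $\E y^4\le1$.
An input is encoded measurably in a pure $n$-qubit state $\rho(u)$.
Let $x=x(u)$ be the coefficient vector of $\rho(u)$ in the normalized Pauli basis, so that
\[
 k(u,u')=\Tr[\rho(u)\rho(u')]=x\T x',\qquad \|x\|=1,\qquad \Sigma=\E[xx\T].
\]
A prime denotes evaluation at an independent input $u'$, and $\E'$ averages over $u'$.
As in Ref.~\cite{knt}, we discard a null set of inputs and work in the range of $\Sigma$.
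Thus $x\in\R^p$ and $\Sigma\succ0$.
The matrix $X$ has rows $x_i\T$, and $\hat\Sigma=X\T X/N$.
A scalar added to a matrix stands for a multiple of the identity.

\subsection{Kernel Estimation with Finitely Many Shots}
\begin{assumption}[Measurement model]
A shot on the pair $(u,u')$ returns a number in $[-1,1]$ with mean $k(u,u')$ and variance $w(u,u')=w(u',u)$.
Given the inputs, all shots are independent of each other and of the labels.
For $i<j$, the entry $\hat K_{ij}=\hat K_{ji}$ is the average of $S$ shots, and $\hat K_{ii}=1$.
\end{assumption}
The SWAP test has $w=1-k^2$.
The inversion (Loschmidt echo) test has $w=k(1-k)$.
We write
\[
 v(u,u')=w(u,u')/S,\qquad \bar v(u)=\E'v(u,u').
\]
The value $S=\infty$ denotes the exact kernel.

\subsection{Decomposition of the Risk}
QKRR computes $\hat\alpha=(\hat K+N\lambda)^{-1}\mathbf y$, where $\mathbf y=(y_i)_{i\le N}$.
At a test input $u$, it predicts $\sum_i\hat\alpha_i\hat k(u_i,u)$, using $S$ fresh shots for each overlap.
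Averaging the squared error over the test sample and the fresh shots gives
\begin{equation}\label{eq:risk}
 \hat R=\cL(X\T\hat\alpha)+\sum_{i=1}^N\bar v(u_i)\hat\alpha_i^2,
 \qquad \cL(\theta):=\E(y-\theta\T x)^2 .
\end{equation}
We set $\hat R=\infty$ if $\hat K+N\lambda$ is singular.
Let $R$ be the average of $\hat R$ over the training labels, given the training inputs and shots.
For $S=\infty$, this is the risk studied in Ref.~\cite{knt}.

\section{Deterministic-Equivalent Analysis of the Test Risk}
In general, the effective regularization depends on the input.
We construct it first, and then state the DE and the sharpness of its range.

\subsection{The Effective Regularization}
A \emph{profile} is a measurable function $\kappa$ on $\mathcal U$ with $0<\inf\kappa\le\sup\kappa<\infty$.
For a profile, define
\begin{align*}
 M_\kappa&=\big(I+\E[xx\T/\kappa]\big)^{-1},&
 \zeta_\kappa(u)&=\kappa(u)-\tfrac1Nx\T M_\kappa x,\\
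 \theta_\kappa&=M_\kappa\E[xy/\kappa],&
 \Lambda_\kappa(u)&=\zeta_\kappa(u)+\tfrac1N\E'[v(u,u')/\kappa'].
\end{align*}
The vector $\theta_\kappa$ minimizes $\E[(y-\theta\T x)^2/\kappa]+\|\theta\|^2$.
For constant $\kappa$, it is the population ridge solution $(\Sigma+\kappa)^{-1}\E[xy]$.
The self-consistent equation is
\begin{equation}\label{eq:sce}
 \Lambda_\kappa(u)=\lambda\qquad\text{for all }u\in\mathcal U .
\end{equation}

\begin{definition}[Critical ridge]
$\lambda_c:=\inf\{\sup_u\Lambda_\kappa(u):\ \kappa\text{ is a profile with }\inf\zeta_\kappa>0\}$.
\end{definition}
The constant profile $1/N+(NS)^{-1/2}$ shows that
\begin{equation}\label{eq:lcbound}
 0\le\lambda_c\le1/N+2/\sqrt{NS}.
\end{equation}
Let $\tau$ be the least $t\ge N^{-2}$ such that $x\T(\Sigma+t)^{-1}x\le N/\log^2N$ for all inputs.
We always have $\tau\le(\log^2N)/N$.
We measure the distance from criticality by
\[
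 \Delta:=(\lambda-\lambda_c)/\lb,\qquad \lb:=2\lambda+\tau .
\]

\begin{proposition}[Existence and stability]\label{prop:kappa}
For $\lambda>\lambda_c$, Eq.~\eqref{eq:sce} has a pointwise largest solution $\kappa=\kappa_\lambda$, and
\[
 \lambda-\lambda_c\le\zeta_\kappa\le\kappa\le\min\{\lambda+1/N,\ \lb\}.
\]
The positive operator
\begin{equation}\label{eq:T}
 (Th)(u):=\frac1N\E'\Big[\frac{(x\T M_\kappa x')^2+v(u,u')}{\kappa(u')^2}\,h(u')\Big]
\end{equation}
satisfies $\sum_{j\ge0}T^j1\le2/\Delta$.
\end{proposition}
The proof is in Appendix~\ref{app:kappa}.

\subsection{Deterministic Equivalent of the Test Risk}\label{sec:main}
The small parameter in our error bound is
\begin{equation}\label{eq:delta}
 \delta:=\frac1N+\frac1N\sup_{\theta\ne0}\frac{\E(\theta\T x)^4}{[\theta\T(\Sigma+\lb)\theta]^2}+\frac1{\sqrt S\,N\lb}
 \ \le\ \frac1N+\frac1{N\lambda}.
\end{equation}
The inequality holds for every feature map, because $\E(\theta\T x)^4\le\|\theta\|^2\theta\T\Sigma\theta$ bounds the supremum by $1/(4\lb)$.

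\begin{theorem}[Finite-Shot Deterministic Equivalent of the Test Risk]\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $S\in\{1,2,\dots,\infty\}$ and $\lambda>\lambda_c$, and suppose that
\[
 \epsilon_N:=C\Big(\frac{\log N}{\Delta}\Big)^{C}\delta^{1/6}\le1 .
\]
Put $e(u)=\E[(y-\theta_{\kappa_\lambda}\T x)^2\mid u]$ and
\begin{equation}\label{eq:RDE}
 \RDE:=\E\big[(I-T)^{-1}e\big]=\sum_{j\ge0}\E[T^je].
\end{equation}
There is an event $\cE$ of probability at least $1-N^{-2}$, determined by the training inputs and shots, on which $\hat K+N\lambda\succ0$, and such that
\begin{align}
 \E\big[1_{\cE}\,|\hat R-\RDE|\big]&\le\epsilon_N,\label{eq:mainrisk}\\
 \E\big[1_{\cE}\,\big|\Tr(\hat K+N\lambda)^{-1}-\E[1/\kappa_\lambda]\big|\big]&\le\epsilon_N/\lb.\label{eq:maintrace}
\end{align}
The bound \eqref{eq:mainrisk} also holds with $R$ in place of $\hat R$.
\end{theorem}

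Fix $c\in(0,1)$.
If $\lambda\ge\max\{(1+c)\lambda_c,N^{-1+c}\}$, then $\epsilon_N\le N^{-c/6+o(1)}$ uniformly over all feature maps, data distributions, and shot numbers.
Smaller ridges are covered when the fourth moments in Eq.~\eqref{eq:delta} are small.

The proof has three steps.
Appendix~\ref{app:exact} treats the exact kernel with an input-dependent ridge by the leave-one-out method~\cite{silverstein}.
Sample-dependent fixed-point equations appear earlier in Refs.~\cite{elkaroui,louart}.
Appendix~\ref{app:shots} shows that shot noise amounts to replacing $\lambda$ by the smaller ridge $\zeta_{\kappa_\lambda}$.
This correction is the self-energy term of deformed Wigner-type matrices~\cite{pastur,aek}, and we justify it using the spectral edge bounds of Refs.~\cite{bcsv,bvh,lehner}.
Appendix~\ref{app:derivative} extracts the risk by a finite-difference form of the derivative trick~\cite{dobriban,knt}.

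\begin{corollary}[Strong regularization]\label{cor:strong}
Suppose that $N\to\infty$, $\lambda\ge N^{-1+c}$, and $NS\lambda^2\to\infty$.
Then $\hat R-\cL(\theta_\lambda)$ and $R-\cL(\theta_\lambda)$ tend to zero in probability.
The convergence is almost sure along a sequence of qubit numbers $n$ for which $N$ grows at least exponentially in $n$.
\end{corollary}
For fixed $\lambda$, the DE of Ref.~\cite{knt} equals $\cL(\theta_\lambda)+o(1)$ by their Corollary~2, and their quantum model has bounded $\E y^4$ and exponentially growing $N$.
Corollary~\ref{cor:strong} therefore contains their Theorem~1, and shows that it remains true with one shot per entry.

For smaller ridges, symmetry gives a scalar formula.
Call a model \emph{homogeneous} if $\bar v(u)$ and $x\T(\Sigma+t)^{-1}x$, for each $t>0$, do not depend on $u$.

\begin{corollary}[Homogeneous models]\label{cor:homog}
In a homogeneous model, put
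\[
 \Lambda(\kappa)=\kappa\Big(1-\frac{\df_1(\kappa)}N\Big)+\frac{\bar v}{N\kappa}.
\]
Then $\lambda_c=\inf\{\Lambda(\kappa):\kappa>0,\ \df_1(\kappa)<N\}$.
For $\lambda>\lambda_c$, the profile $\kappa_\lambda$ is the largest root $\kappa$ of $\Lambda(\kappa)=\lambda$, and
\begin{equation}\label{eq:scalar}
 \RDE=\frac{\cL(\theta_\kappa)}{1-\eta},\qquad
 \eta=\underbrace{\frac{\df_2(\kappa)}N}_{\text{samples}}+\underbrace{\frac{\bar v}{N\kappa^2}}_{\text{shots}}<1 .
\end{equation}
If $y=\theta_*\T x+\varepsilon$ with independent centered noise of variance $\sigma^2$, then $\cL(\theta_\kappa)$ is the numerator in Eq.~\eqref{eq:classical}.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}.
We record two consequences of Eq.~\eqref{eq:scalar}.

\paragraph{Mechanism behind the Shot-Noise Singularity:}
The function $\Lambda$ is strictly convex, and $\Lambda'=1-\eta$.
If $p\le N$ and $\bar v>0$, its minimum $\lambda_c>0$ is attained where $\eta=1$.
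With noisy labels, $\RDE$ therefore grows like $(\lambda-\lambda_c)^{-1/2}$ as $\lambda\downarrow\lambda_c$.
For an exact kernel, such a singularity occurs only at $p=N$ and $\lambda=0$.
With shots, it occurs at a positive ridge for every $p\le N$.

\paragraph{Number of Shots:}
Compare $S$ shots with an exact kernel at the same effective regularization $\kappa$.
The DE grows by a factor of at most $1+a$ exactly when
\[
 S\ge\Big(1+\frac1a\Big)\frac{\E\,w(u,u')}{\kappa^2\,(N-\df_2(\kappa))}.
\]

\subsection{Sharpness of the Critical Ridge}\label{sec:sharp}
\begin{theorem}[Divergence at and below the Critical Ridge]\label{thm:sharp}
Let $N\to\infty$ and $y=f_*(u)+\varepsilon$, with independent centered noise of fixed variance $\sigma^2>0$.
Fix $c\in(0,1)$, and assume one of the following.
\begin{enumerate}
\item[(i)] The SWAP test is used, $S\le N^{1-c}$, and the kernel concentrates in the sense that $\E\,k(u,u')\to0$. Put $\lambda_*=2/\sqrt{NS}$.
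\item[(ii)] The model is homogeneous, $p\le(1-c)N$, $\lambda_c\ge\tau N^{-o(1)}$, and $\delta\le N^{-c}$ at $\lambda=\lambda_c$. Put $\lambda_*=\lambda_c$.
\end{enumerate}
Then $\lambda_c/\lambda_*\to1$.
Suppose that $\lambda/\lambda_*\to z_0\in[0,\infty)$.
If $z_0\le1$, then $R\to\infty$ in probability.
If $z_0>1$, then $\RDE$ stays bounded and $R-\RDE\to0$ in probability.
In case (i) with $z_0>1$,
\begin{equation}\label{eq:swap}
 \RDE=\frac12\Big(1+\frac{z_0}{\sqrt{z_0^2-1}}\Big)\cL(\theta_\kappa)+o(1),
 \qquad \kappa=\frac{\lambda+\sqrt{\lambda^2-\lambda_*^2}}2 .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:sharp}.
Case (i) assumes nothing about the circuit or the inputs beyond $\E\,k\to0$.
It is consistent with Ref.~\cite{thanasilp}, since $\theta_\kappa$ does not learn directions whose eigenvalues lie far below $\kappa$.

\section{Examples}\label{sec:examples}
We consider two feature maps, each with a typical eigenvalue $\xi$.

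\paragraph{State Designs:}
The first four moments of $\rho(u)$ agree with those of a Haar-random pure state.
This idealizes a deep circuit.
Here $p=4^n$, $\E\,k=2^{-n}$, and $\E\,k^2=2/(4^n+2^n)$.
Put $\xi=4^{-n}$.

\paragraph{Tensor Product Ansatz (TPA):}
The state is $\bigotimes_jR_X(\vartheta_j)|0\rangle$, with independent uniform angles.
Here $p=3^n$, $\E\,k=2^{-n}$, and $\E\,k^2=(3/8)^n$.
Put $\xi=2^{-5n/3}$.

\begin{proposition}[Exponential accuracy]\label{prop:examples}
Both models are homogeneous for the SWAP and inversion tests.
There is an absolute $c>0$ such that, for $N\asymp p$, large $n$, and every $S\in\{1,2,\dots,\infty\}$,
\[
 \lambda-\lambda_c\ge e^{-cn}(\lambda+\xi)\quad\Longrightarrow\quad\epsilon_N\le e^{-cn}.
\]
This range reaches the interpolation peak: for $N=p$, $S=\infty$, and $\lambda=2e^{-cn}\xi$, we have $\eta\to1$.
\end{proposition}
The proof is in Appendix~\ref{app:examples}.

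For designs, the limit is explicit.
Suppose that $p/N\to\gamma$, $p^2\bar v/N\to\nu$, and $p\kappa_\lambda\to a>0$, and take a centered linear target with $\E f_*^2=b^2$.
Corollary~\ref{cor:homog} becomes
\[
 p\lambda\to a-\frac{\gamma a}{1+a}+\frac\nu a,\qquad
 \RDE\to\frac{\sigma^2+b^2a^2/(1+a)^2}{1-\gamma/(1+a)^2-\nu/a^2},
\]
whenever the last denominator is positive.
Here $\nu=\lim\gamma4^n/S$ for the SWAP test and $\nu=\lim\gamma2^n/S$ for the inversion test.
The two tests give the same limiting risk when the SWAP test uses $2^n$ times as many shots.

\section{Conclusion}\label{sec:conclusion}
\paragraph{Summary of Contributions:}
We extended the test-risk DE of Ref.~\cite{knt} to finitely many shots, vanishing ridges, and arbitrary data distributions.
Shot noise on kernel entries lowers the effective regularization and adds effective degrees of freedom.
It produces a critical ridge, which is sharp in the settings of Theorem~\ref{thm:sharp}.

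\paragraph{Limitations:}
Our error bound is additive, and its exponents are not optimized.
For exact kernels that satisfy their hypotheses, Refs.~\cite{chengmontanari,misiakiewicz} give faster, multiplicative bounds.
Theorem~\ref{thm:main} does not cover $\lambda=0$, and we do not claim that $\lambda_c$ is sharp in every model.

\paragraph{Future Directions:}
It would be useful to have a DE for estimators that first project $\hat K$ onto the positive semidefinite cone, and for protocols that reuse measurement data across kernel entries.

\begin{thebibliography}{99}\small
\bibitem{havlicek} V. Havl\'i\v cek \emph{et al.}, Supervised learning with quantum-enhanced feature spaces, Nature \textbf{567}, 209 (2019).
\bibitem{belkin} M. Belkin, D. Hsu, S. Ma, and S. Mandal, Reconciling modern machine-learning practice and the classical bias--variance trade-off, PNAS \textbf{116}, 15849 (2019).
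\bibitem{dobriban} E. Dobriban and S. Wager, High-dimensional asymptotics of prediction: Ridge regression and classification, Ann. Statist. \textbf{46}, 247 (2018).
\bibitem{hastie} T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, Surprises in high-dimensional ridgeless least squares interpolation, Ann. Statist. \textbf{50}, 949 (2022).
\bibitem{chengmontanari} C. Cheng and A. Montanari, Dimension free ridge regression, Ann. Statist. \textbf{52}, 2879 (2024).
\bibitem{misiakiewicz} T. Misiakiewicz and B. Saeed, A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator, arXiv:2403.08938.
\bibitem{cheng} C. Cheng, Dimension-free spectral laws and the risk of spectral filters, arXiv:2611.21254.
\bibitem{fan} Z. Fan, R. Ma, E. Paquette, and Z. Wang, Anisotropic local law for non-separable sample covariance matrices, arXiv:2602.17960.
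\bibitem{kempkes} M. Kempkes \emph{et al.}, Double descent in quantum kernel methods, arXiv:2501.10077.
\bibitem{knt} K. Kamisoyama, L. Nagano, and K. Terashi, Double descent in quantum kernel ridge regression, arXiv:2604.17202.
\bibitem{wangdu} X. Wang, Y. Du, Y. Luo, and D. Tao, Towards understanding the power of quantum kernels in the NISQ era, Quantum \textbf{5}, 531 (2021).
\bibitem{wangqi} Y. Wang, B. Qi, X. Wang, T. Liu, and D. Dong, Power characterization of noisy quantum kernels, arXiv:2401.17526.
\bibitem{thanasilp} S. Thanasilp, S. Wang, M. Cerezo, and Z. Holmes, Exponential concentration in quantum kernel methods, Nat. Commun. \textbf{15}, 5200 (2024).
\bibitem{jager} J. J\"ager \emph{et al.}, Provable and scalable quantum Gaussian processes for quantum learning, arXiv:2605.00099.
\bibitem{hugao} F. Hu and X. Gao, Generalization error in quantum machine learning in the presence of sampling noise, arXiv:2410.14654.
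\bibitem{meyer} S. Meyer, A. E. Yilmaz, A. Lucchi, F. Tacchino, and F. Scala, Shaping double descent in quantum extreme learning through model design, arXiv:2610.06581.
\bibitem{lomonaco} G. Lo Monaco \emph{et al.}, Who can sample forever? Shot noise effects in quantum linear regression, arXiv:2610.12015.
\bibitem{silverstein} J. W. Silverstein and Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, J. Multivariate Anal. \textbf{54}, 175 (1995).
\bibitem{elkaroui} N. El Karoui, Concentration of measure and spectra of random matrices, Ann. Appl. Probab. \textbf{19}, 2362 (2009).
\bibitem{louart} C. Louart and R. Couillet, Spectral properties of sample covariance matrices arising from random matrices with independent non identically distributed columns, arXiv:2109.02644.
\bibitem{pastur} L. A. Pastur, On the spectrum of random matrices, Theor. Math. Phys. \textbf{10}, 67 (1972).
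\bibitem{aek} O. Ajanki, L. Erd\H os, and T. Kr\"uger, Universality for general Wigner-type matrices, Probab. Theory Relat. Fields \textbf{169}, 667 (2017).
\bibitem{bcsv} A. S. Bandeira, G. Cipolloni, D. Schr\"oder, and R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.
\bibitem{bvh} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. \textbf{34}, 1734 (2024).
\bibitem{lehner} F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. \textbf{121}, 453 (1999).
\bibitem{tropp} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. \textbf{8}, 1 (2015).
\bibitem{freedman} D. A. Freedman, On tail probabilities for martingales, Ann. Probab. \textbf{3}, 100 (1975).
\bibitem{biane} P. Biane, On the free convolution with a semi-circular distribution, Indiana Univ. Math. J. \textbf{46}, 705 (1997).
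\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Table of Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n,\ p,\ N,\ S$ & Qubits, feature dimension, samples, shots per entry\\
$v,\ \bar v$ & Variance of an estimated entry, and its average over one input\\
$\hat R,\ R,\ \RDE$ & Test risk, its average over training labels, and its DE\\
$\kappa_\lambda,\ \zeta_{\kappa_\lambda}$ & Effective regularization, and the ridge left after the shot correction\\
$\lambda_c,\ \lb,\ \Delta$ & Critical ridge, reference scale, and distance from criticality\\
$T,\ \delta$ & Operator \eqref{eq:T} and small parameter \eqref{eq:delta}\\
$\|\cdot\|$ & Euclidean norm of a vector, operator norm of a matrix\\
\bottomrule
\end{tabular}
\end{center}

\section{Properties of the Effective Regularization}\label{app:kappa}
\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
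We have
\[
 x\T M_\kappa x=\min_{g\in L^2}\big\{\|x-\E'[g'x']\|^2+\E'[\kappa'g'^2]\big\},
\]
with minimizer $g(u')=x\T M_\kappa x'/\kappa'$.
This is a minimum of increasing affine functions of $\kappa$.
Hence
\[
 \Phi(\kappa):=\lambda+\kappa-\Lambda_\kappa=\lambda+\tfrac1Nx\T M_\kappa x-\tfrac1N\E'[v/\kappa']
\]
is increasing and concave in $\kappa$, pointwise in $u$.
Also $\Phi(\kappa)\le\lambda+1/N$.

Let $\tilde\kappa$ be any profile with $\Lambda_{\tilde\kappa}\le\lambda$, that is, with $\Phi(\tilde\kappa)\ge\tilde\kappa$.
One exists because $\lambda>\lambda_c$.
The iterates of $\Phi$ started from $\lambda+1/N$ decrease and stay above $\tilde\kappa$.
By dominated convergence, their limit $\kappa_\lambda$ is a fixed point.
Since $\zeta_{\kappa_\lambda}=\lambda-\E'[v/\kappa_\lambda']/N$, we obtain
\begin{equation}\label{eq:compare}
 \Lambda_{\tilde\kappa}\le\lambda\quad\Longrightarrow\quad
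 \kappa_\lambda\ge\tilde\kappa,\qquad
 \zeta_{\kappa_\lambda}\ge\zeta_{\tilde\kappa}+\lambda-\Lambda_{\tilde\kappa}.
\end{equation}
This proves maximality and, by the definition of $\lambda_c$, the bound $\zeta_{\kappa_\lambda}\ge\lambda-\lambda_c$.

Let $\kappa_+=\sup\kappa_\lambda$, so that $M_{\kappa_\lambda}\preceq\kappa_+(\Sigma+\kappa_+)^{-1}$.
If $\kappa_+\ge\tau$, then $\kappa_+\le\lambda+\kappa_+/\log^2N$, and so $\kappa_+\le2\lambda$.
In either case, $\kappa_+\le\lb$.

Finally, let $\lambda^\circ=(\lambda+\lambda_c)/2$ and $d=\kappa_\lambda-\kappa_{\lambda^\circ}\in[0,\lb]$.
The derivative of $\Phi$ at $\kappa_\lambda$ is $T$.
Concavity gives $\Phi(\kappa_{\lambda^\circ})\le\kappa_\lambda-Td$, which reads $(\lambda-\lambda^\circ)+Td\le d$.
Iterating gives $(\lambda-\lambda^\circ)\sum_jT^j1\le d\le\lb$.
\end{proof}

\section{The Exact Kernel with an Input-Dependent Ridge}\label{app:exact}
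\subsection{Rescaling and Conventions}
In Appendices~\ref{app:exact}--\ref{app:derivative}, we divide $x$ by $\sqrt{\lb}$, and we divide $\lambda,\lambda_c,\kappa,\zeta,\Lambda$ by $\lb$.
This leaves $M_\kappa$, $T$, and the risks unchanged.
Put
\[
 s=\frac{v}{(N\lb)^2},\qquad q(u)=N\E's(u,u'),\qquad W=\frac{\hat K-\E[\hat K\mid u_1,\dots,u_N]}{N\lb}.
\]
In these units, $\Lambda_\kappa=\zeta_\kappa+N\E'[s/\kappa']$, $\lambda-\lambda_c=\Delta$, and $\Delta\le\zeta_{\kappa_\lambda}\le\kappa_\lambda\le1$.
Moreover,
\begin{gather}
 \|x\|^2\le N^2,\qquad x\T(\Sigma+I)^{-1}x\le\frac N{\log^2N},\qquad
 \E(\theta\T x)^4\le N\delta\,[\theta\T(\Sigma+I)\theta]^2,\label{eq:Hx}\\
 0\le s\le\delta^2,\qquad q\le N\E'[s/\kappa_\lambda']\le\lambda\le1.\label{eq:Hs}
\end{gather}
In these three appendices, $A\lesssim B$ means $A\le C'(\log N/\Delta)^{C'}B$ for an absolute constant $C'$, and $O(B)$ denotes a term of norm $\lesssim B$.
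Bounds on functions are uniform in $u$.
We choose $C$ in Theorem~\ref{thm:main} last.
Since $\delta\ge1/N$, the condition $\epsilon_N\le1$ then makes $N$ large.
It also makes $\delta^{1/6}$ smaller than each of the finitely many quantities $\gtrsim1$ that occur below.
``With high probability'' means with probability at least $1-N^{-5}$.

We use three standard inequalities.
\begin{itemize}
\item \emph{Efron--Stein.} If $Z$ is a function of independent samples and $Z_{-i}$ does not depend on sample $i$, then $\Var Z\le\sum_i\E(Z-Z_{-i})^2$.
\item \emph{Freedman}~\cite{freedman}. If martingale differences $d_j$ satisfy $|d_j|\le b$ and have total conditional variance $V$, then $\PP(|\sum d_j|\ge a,\ V\le V_0)\le2\exp[-a^2/(2V_0+2ab)]$.
\item \emph{Matrix Bernstein}~\cite[Theorem~7.7.1]{tropp}. Let $Y_i\preceq r$ be independent centered symmetric matrices with $\sum\E Y_i^2\preceq V$. For $a\ge\|V\|^{1/2}+r/3$,
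\[
 \PP\Big(\lambda_{\max}\big(\textstyle\sum Y_i\big)\ge a\Big)\le\frac{4\Tr V}{\|V\|}\exp\Big(-\frac{a^2/2}{\|V\|+ra/3}\Big).
\]
\end{itemize}

\subsection{First-Order Deterministic Equivalents}
\begin{proposition}\label{prop:exact}
Let $x$ be any feature map satisfying Eq.~\eqref{eq:Hx} with its own second-moment matrix $\Sigma$.
Suppose that $\E y^2\lesssim1$ and $\E y^4\lesssim N\delta$, and let $\kappa$ be a profile with $1\lesssim\zeta_\kappa\le\kappa\lesssim1$.
Put $\zeta_i=\zeta_\kappa(u_i)$ and $G=(XX\T/N+\diag(\zeta_i))^{-1}$.
\begin{enumerate}
\item[(a)] With high probability, $\hat\Sigma+I\succeq(\Sigma+I)/2$.
\item[(b)] With high probability, every $i$ satisfies $\sum_{j\ne i}s(u_i,u_j)\lesssim1$ and
\[
 \zeta_i+\sum_{j\ne i}s(u_i,u_j)G_{jj}=\Lambda_\kappa(u_i)+O(\sqrt\delta).
\]
\item[(c)] $\E\big|\mathbf y\T G\mathbf y/N-\min_\theta\{\E[(y-\theta\T x)^2/\kappa]+\|\theta\|^2\}\big|\lesssim\sqrt\delta$.
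\end{enumerate}
\end{proposition}

\begin{proof}
Write $M=M_\kappa$, $\zeta=\zeta_\kappa$, and $a=M^{1/2}x/\sqrt N$.
The matrices $M^{-1}$ and $\Sigma+I$ are comparable up to factors $\lesssim1$.
Thus, for every vector $b$,
\begin{equation}\label{eq:a}
\begin{gathered}
 \|a\|^2=\kappa-\zeta,\qquad N\E[aa\T/\kappa]=I-M,\\
 N\E(b\T a)^2\lesssim\|b\|^2,\qquad N\E(b\T a)^4\lesssim\delta\|b\|^4.
\end{gathered}
\end{equation}
Let $Q=(M+\sum_ia_ia_i\T/\zeta_i)^{-1}$.
A subscript $-i$ means that sample $i$ is deleted, with the normalization $N$ kept.
The Schur complement and Sherman--Morrison formulas give
\begin{equation}\label{eq:loo}
 G_{ii}=\frac1{\zeta_i+a_i\T Q_{-i}a_i},\quad
 \frac{Qa_i}{\zeta_i}=G_{ii}Q_{-i}a_i,\quad
 Q_{-i}-Q=G_{ii}Q_{-i}a_ia_i\T Q_{-i}.
\end{equation}
We always have $\|G\|\lesssim1$.

\textbf{Step 1: Norm bounds.}
Let $b_i=(\Sigma+I)^{-1/2}x_i/\sqrt N$ and $r=1/\log^2N$, so that $\|b_i\|^2\le r$.
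The matrices $Y_i=\E[b_ib_i\T]-b_ib_i\T$ satisfy $Y_i\preceq r$ and $\sum\E Y_i^2\preceq rN\E[b_1b_1\T]$.
The last matrix has norm at most $r$ and trace at most $r^2N$.
Raise its top eigenvalue to $r$, and apply matrix Bernstein with deviation $1/2$.
This proves (a), with failure probability at most $N^{-100}$.

Deleting up to three samples lowers $\hat\Sigma$ by at most $3r(\Sigma+I)$.
On the event in (a), $Q$ and its versions with up to three samples deleted therefore have norm $\lesssim1$.
Their norms never exceed $\|M^{-1}\|\lesssim N^2$.
Hence these norms have fourth moments $\lesssim1$.

\textbf{Step 2: The diagonal of $G$.}
By Efron--Stein and Eqs.~\eqref{eq:a}--\eqref{eq:loo},
\[
 \Var(b\T Q_{-1}b)\lesssim N\E(b\T Q_{-12}a_2)^4\lesssim\delta\|b\|^4 .
\]
Put $\bar Q=\E Q_{-1}$ and $g(u)=\zeta(u)+a(u)\T\bar Qa(u)$, so that $1\lesssim g\lesssim1$.
Taking $b=a_1$ gives $\E[(G_{11}-1/g(u_1))^2\mid u_1]\lesssim\delta$.

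The identity $I=QQ^{-1}$ yields $I=\E[Q]M+N\E[G_{11}Q_{-1}a_1a_1\T]$.
By Eqs.~\eqref{eq:a}--\eqref{eq:loo}, $\E Q=\bar Q+O(1/N)$.
For unit vectors $b$ and $\tilde b$, replacing $G_{11}$ by $1/g(u_1)$ changes the bilinear form of the last term by at most
\[
 \big(N\E(b\T Q_{-1}a_1)^2\big)^{1/2}\big(N\E[(\tilde b\T a_1)^2(G_{11}-1/g(u_1))^2]\big)^{1/2}\lesssim\sqrt\delta .
\]
Hence $I=\bar QB+O(\sqrt\delta)$, where $B=M+N\E[aa\T/g]$.

Let $r_+=\max\{1,\sup g/\kappa\}$ and $r_-=\min\{1,\inf g/\kappa\}$.
By Eq.~\eqref{eq:a}, $r_-\preceq B^{-1}\preceq r_+$, and $r_+\lesssim1$.
Thus $\bar Q=B^{-1}+O(\sqrt\delta)$, and the definition of $g$ gives
\[
 (r_--1)(1-\zeta/\kappa)-O(\sqrt\delta)\le g/\kappa-1\le(r_+-1)(1-\zeta/\kappa)+O(\sqrt\delta).
\]
Since $\zeta/\kappa\gtrsim1$, taking the supremum and infimum gives $|r_\pm-1|\lesssim\sqrt\delta$.
Therefore
\begin{equation}\label{eq:diag}
 \E\big[(G_{11}-1/\kappa(u_1))^2\mid u_1\big]\lesssim\delta .
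\end{equation}

\textbf{Step 3: Proof of (b).}
Fix $u$, and put $D_j=s(u,u_j)$ and $Z(u)=\sum_jD_jG_{jj}$.
By Eqs.~\eqref{eq:Hs} and \eqref{eq:diag}, $\E Z=N\E'[s(u,u')/\kappa']+O(\sqrt\delta)$.
The $D_j\in[0,1]$ are independent with total mean at most $1$, so $\E\exp(\sum D_j)\le e^{e-1}$.
Thus $\sum D_j\le101\log N$, except with probability $N^{-100}$.

Pad $G_{-j}$ with a zero row and column.
Block inversion gives $G-G_{-j}=G_{jj}ff\T$, where $f_j=1$ and $f_l=-a_l\T Q_{-j}a_j/\zeta_l$ for $l\ne j$.
This rank-one matrix is $\preceq G$, so its trace is $\lesssim1$.
Hence
\begin{equation}\label{eq:incr}
 0\le Z-Z_{-j}\lesssim\delta^2,\qquad
 \E_{u_j}[Z-Z_{-j}]\lesssim\frac1N\Big(1+\|Q_{-j}\|^2\sum_{l\ne j}D_l\Big).
\end{equation}
The last expression is $\lesssim1/N$ outside an event $\mathcal B_j$ of probability at most $2N^{-100}$.

Let $\E_j$ denote conditioning on $u_1,\dots,u_j$.
The martingale differences of $Z$ are $d_j=(\E_j-\E_{j-1})(Z-Z_{-j})$.
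They satisfy
\[
 |d_j|\lesssim\delta^2,\qquad \E_{j-1}d_j^2\lesssim\delta^2\big(1/N+\E_{j-1}1_{\mathcal B_j}\big).
\]
By Markov's inequality, $\sum_j\E_{j-1}1_{\mathcal B_j}\le1$, except with probability $2N^{-99}$.
Freedman's inequality now gives $|Z-\E Z|\lesssim\delta$, except with probability $N^{-10}$.

By Eq.~\eqref{eq:incr}, the same estimate holds for $Z_{-i}(u)$.
The functions $Z_{-i}(\cdot)$ and $\sum_{j\ne i}s(\cdot,u_j)$ are independent of $u_i$, so their estimates remain valid at $u=u_i$.
Finally, $\sum_{j\ne i}s(u_i,u_j)G_{jj}=Z_{-i}(u_i)+O(\delta^2)$.
A union bound over $i$ proves (b).

\textbf{Step 4: Proof of (c).}
Put
\[
 Y=\frac{\mathbf y\T G\mathbf y}N,\qquad
 \phi=\frac1{\sqrt N}\,Q\sum_i\frac{a_iy_i}{\zeta_i},\qquad
 r_i=y_i-\sqrt N\,a_i\T\phi_{-i}.
\]
Here $M^{1/2}\phi=X\T G\mathbf y/N$ is the weighted ridge estimator, and $r_i$ is its leave-one-out residual.
Block inversion gives $(G\mathbf y)_i=G_{ii}r_i$ and
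\begin{equation}\label{eq:looY}
 Y-Y_{-i}=\frac{G_{ii}r_i^2}N,\qquad
 \phi-\phi_{-i}=\frac{G_{ii}r_iQ_{-i}a_i}{\sqrt N},\qquad
 M\phi=\sum_i\frac{G_{ii}r_ia_i}{\sqrt N}.
\end{equation}
Since $0\le Y=N^{-1}\sum y_i^2/\zeta_i-\phi\T Q^{-1}\phi$, we have $\|\phi\|^2\lesssim\|Q\|\,\|\mathbf y\|^2/N$.
Deleting samples increases $Q$, so
\[
 \E\|\phi_{-1}\|^4\lesssim\frac1{N^2}\sum_{i,j\ne1}\E\|Q_{-1ij}\|^2\ \E[y_i^2y_j^2]\lesssim1 .
\]
By Eq.~\eqref{eq:a}, $\E r_1^2\lesssim1$ and $\E r_1^4\lesssim N\delta$.
Efron--Stein gives $\Var Y\lesssim\delta$.

It remains to compute $\E Y$.
Let $\bar\phi=\E\phi_{-1}$ and $\phi_0=\sqrt N\E[ay/\kappa]=O(1)$.
By Eq.~\eqref{eq:looY}, $\E\phi=\bar\phi+O(1/N)$.
Equation~\eqref{eq:diag} and Cauchy--Schwarz, used as in Step~2, give
\[
 M\E\phi=\sqrt N\,\E[a_1r_1/\kappa(u_1)]+O(\sqrt\delta)=\phi_0-(I-M)\bar\phi+O(\sqrt\delta).
\]
Thus $\bar\phi=\phi_0+O(\sqrt\delta)$.
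Given $u_1$, the entry $G_{11}$ is independent of $y_1$.
The same argument therefore gives
\[
 \E Y=\E[y_1G_{11}r_1]=\E[y^2/\kappa]-\phi_0\T\bar\phi+O(\sqrt\delta)
 =\E[y^2/\kappa]-\|\phi_0\|^2+O(\sqrt\delta).
\]
The main term is the minimum in (c).
\end{proof}

\section{Shot Noise as a Reduction of the Ridge}\label{app:shots}
The following result combines Corollary~2.3, Theorem~2.4, and Eq.~(1.6) of Ref.~\cite{bcsv}.
The second of these is due to Brailovskaya and van Handel~\cite{bvh}, and the third to Lehner~\cite{lehner}.

\begin{lemma}[Two-sided edge bound]\label{lem:edge}
Let $W$ be a sum of independent centered symmetric $N\times N$ matrices, each of norm at most $b$.
Let $\sigma_W^2=\|\E W^2\|$, and let $v_W^2$ be the norm of the covariance matrix of the entries of $W$.
For a deterministic symmetric matrix $A$, put
\[
 \edge(A)=\sup_{\Gamma\succ0}\lambda_{\min}\big(A-\Gamma^{-1}-\E[W\Gamma W]\big),
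\]
where $\Gamma$ is Hermitian.
For an absolute constant $C_1$ and every $r\ge0$, with probability at least $1-(N+1)e^{-r}$,
\[
 |\lambda_{\min}(A+W)-\edge(A)|\le C_1\big(\sqrt{v_W\sigma_W}\log^{3/4}N+v_W\sqrt r+b^{1/3}(\sigma_Wr)^{2/3}+br\big).
\]
\end{lemma}

In this appendix, we condition on the inputs.
Put $s_{ij}=s(u_i,u_j)$ for $i\ne j$ and $s_{ii}=0$, and assume that $\max_i\sum_js_{ij}\lesssim1$.
Our matrix $W$ has one summand per shot, with $b\le2\delta$, $v_W^2\le2\delta^2$, and $\sigma_W\lesssim1$.
Set $\omega=\delta^{1/3}$.
For each fixed $A$, except with probability $N^{-10}$,
\begin{equation}\label{eq:edge}
 \lambda_{\min}(A+W)=\edge(A)+O(\omega).
\end{equation}
The off-diagonal entries of $\E[W\Gamma W]$ are $s_{ij}\Gamma_{ji}$.
Their absolute row sums are at most $(\sum_js_{ij}^2)^{1/2}\|\Gamma\|$.
Therefore
\begin{equation}\label{eq:selfenergy}
 \E[W\Gamma W]=\diag\Big(\sum_js_{ij}\Gamma_{jj}\Big)+O(\delta\|\Gamma\|).
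\end{equation}

\begin{proposition}\label{prop:shots}
Let $K\succeq0$ be deterministic.
For $z\in\R^N$ with $K+\diag z\succ0$, put
\[
 G(z)=(K+\diag z)^{-1},\qquad \Psi(z)_i=z_i+\sum_js_{ij}G(z)_{jj}.
\]
Suppose that $z^\circ,z,\ell\in\R^N$ satisfy, coordinatewise,
\[
 1\lesssim z^\circ\le z\lesssim1,\qquad \Psi(z)=\ell+O(\omega),\qquad \Psi(z^\circ)\le\ell-\Delta/4 .
\]
Let $H=K+W+\diag\ell$.
With high probability, $H\succeq\Delta/8$ and $\|W\|\lesssim1$.
For each fixed unit vector $b$, with high probability, $b\T H^{-1}b=b\T G(z)b+O(\omega)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Positivity.}
Use Eqs.~\eqref{eq:edge}--\eqref{eq:selfenergy} with $A=K+\diag\ell$ and $\Gamma=G(z^\circ)$.
They give $H\succeq\Delta/4-O(\omega)\succeq\Delta/8$.
The choice $A=0$, $\Gamma=I$, applied to $\pm W$, gives $\|W\|\lesssim1$.
We work on this event.
For $f>0$, the inequality $b\T H^{-1}b\le f$ is then equivalent to $H-bb\T/f\succeq0$.
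This turns the remaining claim into two edge estimates.

\textbf{Step 2: Upper bound.}
Let $f=b\T G(z-\omega)b$ and $\Gamma=(K+\diag z-bb\T/f)^{-1}$.
Then $0\prec\Gamma\preceq1/\omega$, and $\Gamma-G(z)$ is positive semidefinite of rank one.
Hence $0\le\sum_js_{ij}(\Gamma-G(z))_{jj}\le\delta^2/\omega$.
By Eq.~\eqref{eq:selfenergy},
\[
 \edge(K+\diag\ell-bb\T/f)\ge\min_i(\ell-\Psi(z))_i-O(\delta/\omega)\ge-O(\omega).
\]
Equation~\eqref{eq:edge} gives $b\T(H+O(\omega))^{-1}b\le f$.
Both $H^{-1}$ and $G(z)$ have norm $\lesssim1$, so $b\T H^{-1}b\le b\T G(z)b+O(\omega)$.

\textbf{Step 3: A comparison principle.}
Each coordinate of $\Psi$ is convex, because matrix inversion is operator convex.
The Jacobian of $\Psi$ at $z$ is $I-B$, where $B_{il}=\sum_js_{ij}G(z)_{jl}^2\ge0$.
With $d=z-z^\circ\ge0$, convexity gives $(I-B)d\ge\Psi(z)-\Psi(z^\circ)\ge\Delta/8$.
Iterating gives $\sum_{j\ge0}B^j\mathbf 1\le8d/\Delta\lesssim1$.
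In particular, $(I-B)^{-1}=\sum_jB^j$ has nonnegative entries.
Convexity also gives $(I-B)(\tilde z-z)\le\Psi(\tilde z)-\Psi(z)$ for every $\tilde z$ in the domain of $\Psi$.
Therefore
\begin{equation}\label{eq:maxprinciple}
 \Psi(\tilde z)\le\ell+O(\omega)\quad\Longrightarrow\quad\tilde z\le z+O(\omega).
\end{equation}

\textbf{Step 4: Lower bound.}
Let $f=b\T G(z+\omega_1)b$, where the deterministic number $0<\omega_1\lesssim\omega$ is chosen below.
Put $A=K+\diag\ell-bb\T/f$.
Suppose that Eq.~\eqref{eq:edge} holds for this $A$ and that $b\T H^{-1}b\le f$.
Then $A+W\succeq0$, so some $\Gamma\succ0$ satisfies $\Gamma^{-1}+\E[W\Gamma W]\preceq A+O(\omega)$.

Replace $\Gamma$ by $(\Gamma^{-1}+\omega)^{-1}$.
This preserves an inequality of the same form and ensures that $\|\Gamma\|\le1/\omega$.
By Eq.~\eqref{eq:selfenergy},
\[
 \Gamma^{-1}\preceq K+\diag\tilde z-bb\T/f,\qquad
 \tilde z_i:=\ell_i+\omega_2-\sum_js_{ij}\Gamma_{jj},
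\]
where $\omega_2\lesssim\omega$ does not depend on $\omega_1$.
It follows that $K+\diag\tilde z\succ0$ and $G(\tilde z)\preceq\Gamma$.
Thus $\Psi(\tilde z)\le\ell+\omega_2$.
Choose $\omega_1$ so that Eq.~\eqref{eq:maxprinciple} gives $\tilde z\le z+\omega_1$.
Then $K+\diag(z+\omega_1)-bb\T/f\succ0$.
But this matrix is singular by the definition of $f$.
Hence, with high probability, $b\T H^{-1}b>f\ge b\T G(z)b-O(\omega)$.
\end{proof}

\section{Derivative Trick and Proof of Theorem~\ref{thm:main}}\label{app:derivative}
Write $\kappa=\kappa_\lambda$, $M=M_\kappa$, $m=\E[xy]$, and $D=\diag(q(u_i))$.
In the rescaled units, Eq.~\eqref{eq:risk} reads
\[
 \hat R=\cL(\hat\theta)+\hat\beta\T D\hat\beta/N,\qquad
 \hat\beta=(XX\T/N+W+\lambda)^{-1}\mathbf y,\qquad \hat\theta=X\T\hat\beta/N .
\]
Let $h=\sum_{j\ge1}T^j(\kappa^2)$.
By Proposition~\ref{prop:kappa}, $0\le h\lesssim1$, and
\begin{equation}\label{eq:h}
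 h-Th=T(\kappa^2)=x\T M\Sigma Mx/N+q .
\end{equation}
The symmetry $\E[f\,Tg/\kappa^2]=\E[g\,Tf/\kappa^2]$ holds for nonnegative $f$ and $g$.
It gives
\begin{equation}\label{eq:RDEh}
 \RDE=\sum_{j\ge0}\E\big[e\,T^j(\kappa^2)/\kappa^2\big]=\E\big[e\,(1+h/\kappa^2)\big].
\end{equation}

\paragraph{Step 1: A perturbed problem.}
For $t\in\{0,\delta^{1/6}\}$, define
\begin{equation}\label{eq:F}
 F_t=\sup_\beta\min_\theta\Big\{\|\theta\|^2+t\cL(\theta)+\frac2N\beta\T(\mathbf y-X\theta)-\frac1N\beta\T(W+\lambda-tD)\beta\Big\}.
\end{equation}
Let $P=(I+t\Sigma)^{-1}$ and $g=tPm$.
Then $\|\theta\|^2+t\cL(\theta)=(\theta-g)\T P^{-1}(\theta-g)+c_t$ for a deterministic constant $c_t$.
Introduce the features $x_t=P^{1/2}x$, the labels $y_t=y-g\T x$, and the matrix
\[
 H_t=X_tX_t\T/N+W+\lambda-tD .
\]
When $H_t\succ0$, completing the squares gives $F_t=c_t+\mathbf y_t\T H_t^{-1}\mathbf y_t/N$.

The second-moment matrix $\Sigma_t$ of $x_t$ satisfies $\Sigma_t+I\succeq P^{1/2}(\Sigma+I)P^{1/2}$.
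Hence $x_t$ satisfies Eq.~\eqref{eq:Hx}.
For $t>0$, the minimizing property of $g$ gives $\|g\|^2+t\cL(g)\le t\cL(0)\le t$.
Thus $\E y_t^2\le1$ and $g\T(\Sigma+I)g\le5$.
By Eq.~\eqref{eq:Hx}, $\E y_t^4\lesssim N\delta$.

\paragraph{Step 2: An approximate solution of the perturbed equation.}
Let $\zeta^t$ and $\Lambda^t$ denote the maps $\zeta$ and $\Lambda$ built from $x_t$, with the same $s$.
For any profile $\tilde\kappa$,
\[
 \zeta^t_{\tilde\kappa}=\tilde\kappa-x\T\big(I+t\Sigma+\E[xx\T/\tilde\kappa]\big)^{-1}x/N .
\]
Take $\tilde\kappa=\kappa-th$.
The matrix being inverted is
\[
 M^{-1}+t\big(\Sigma+\E[xx\T h/\kappa^2]\big)+M^{-1/2}O(t^2)M^{-1/2},
\]
and its term of order $t$ has the form $M^{-1/2}O(t)M^{-1/2}$.
Since $x\T Mx/N\le1$, expanding the inverse gives $\zeta^t_{\tilde\kappa}=\zeta_\kappa+O(t)$.
Expanding $N\E'[s/\tilde\kappa']$ as well, and using Eq.~\eqref{eq:h}, we find
\[
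 \Lambda^t_{\tilde\kappa}=\lambda-t(h-Th)+t\,x\T M\Sigma Mx/N+O(t^2)=\lambda-tq+O(t^2).
\]
Next, let $\kappa^\circ=\kappa_{\lambda-\Delta/2}$.
By Proposition~\ref{prop:kappa} and Eq.~\eqref{eq:compare}, $\Delta/2\le\zeta_{\kappa^\circ}\le\zeta_\kappa-\Delta/2$.
The same expansion gives $\zeta^t_{\kappa^\circ}=\zeta_{\kappa^\circ}+O(t)$ and $\Lambda^t_{\kappa^\circ}=\lambda-\Delta/2+O(t)$.

\paragraph{Step 3: The deterministic equivalent of $F_t$.}
For both values of $t$, apply Proposition~\ref{prop:exact}(a,b) to $x_t$ with the profiles $\tilde\kappa$ and $\kappa^\circ$.
On the resulting events, the hypotheses of Proposition~\ref{prop:shots} hold with
\[
 K=X_tX_t\T/N,\qquad z_i=\zeta^t_{\tilde\kappa}(u_i),\qquad z_i^\circ=\zeta^t_{\kappa^\circ}(u_i),\qquad \ell_i=\lambda-tq(u_i).
\]
Let $\cE$ be the intersection of these events with the events $\|W\|\lesssim1$ and $H_t\succeq\Delta/8$, for both values of $t$.
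Then $\PP(\cE)\ge1-N^{-2}$, and $\cE$ involves neither the labels nor their distribution.

Condition on the inputs and labels, and apply Proposition~\ref{prop:shots} in the direction of $\mathbf y_t$.
On $\cE$, both quadratic forms are $\lesssim\|\mathbf y_t\|^2$.
After division by $N$, the exceptional event of that proposition therefore contributes $O(N^{-5})$ in expectation.
Together with Proposition~\ref{prop:exact}(c) and the substitution $\theta\mapsto g+P^{1/2}\theta$, this gives
\begin{equation}\label{eq:Fclose}
\begin{gathered}
 \E\big[1_\cE|F_t-\bar F_t|\big]\lesssim\delta^{1/3},\\
 \bar F_t:=\min_\theta\big\{\E[\chi_t(y-\theta\T x)^2]+\|\theta\|^2\big\},\qquad
 \chi_t:=\frac1{\kappa-th}+t .
\end{gathered}
\end{equation}
Apply this at $t=0$ with independent random signs as labels, for which $\bar F_0=\E[1/\kappa]$.
Averaging over the signs proves Eq.~\eqref{eq:maintrace}.

\paragraph{Step 4: The deterministic difference.}
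From now on, $t=\delta^{1/6}$.
We have $\chi_t-\chi_0=t(1+h/\kappa^2)+O(t^2)$.
Put $r=y-\theta_\kappa\T x$, so that $\E r^2\lesssim1$.
At $\theta=\theta_\kappa+d$, the objective defining $\bar F_t$ equals
\[
 \bar F_0+\E[(\chi_t-\chi_0)r^2]-2\E[(\chi_t-\chi_0)\,r\,d\T x]+\E[\chi_t(d\T x)^2]+\|d\|^2 .
\]
The sum of the last three terms vanishes at $d=0$ and is at least $-\E[(\chi_t-\chi_0)^2r^2/\chi_t]$.
By Eq.~\eqref{eq:RDEh},
\begin{equation}\label{eq:detdiff}
 \bar F_t-\bar F_0=t\RDE+O(t^2).
\end{equation}

\paragraph{Step 5: The random difference.}
Work on $\cE$.
The pair $(\hat\theta,\hat\beta)$ is the stationary point of Eq.~\eqref{eq:F} at $t=0$.
At $(\hat\theta+d,\hat\beta+b)$, the objective therefore equals
\[
 F_0+t\hat R+d\T P^{-1}d+2t(\Sigma\hat\theta-m)\T d-\frac2Nb\T Xd-\frac1Nb\T(W+\lambda-tD)b+\frac{2t}Nb\T D\hat\beta .
\]
Put $\psi=P^{1/2}(\Sigma\hat\theta-m)$.
Minimizing over $d$ and maximizing over $b$ gives the exact identity
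\begin{equation}\label{eq:remainder}
 \frac{F_t-F_0-t\hat R}{t^2}=\frac1N(X_t\psi+D\hat\beta)\T H_t^{-1}(X_t\psi+D\hat\beta)-\|\psi\|^2 .
\end{equation}
Let $G_1=(X_tX_t\T/N+I)^{-1}$ and $E=H_t-G_1^{-1}=O(1)$.
The resolvent identity gives
\[
 H_t^{-1}=G_1-H_t^{-1}EG_1=G_1-G_1(E-EH_t^{-1}E)G_1 .
\]
With $J=\psi\T(X_t\T X_t/N+I)^{-1}\psi$, we have
\[
 \|\psi\|^2-\psi\T X_t\T G_1X_t\psi/N=J,\qquad \|G_1X_t\psi\|^2/N\le J .
\]
Hence the right side of Eq.~\eqref{eq:remainder} is $O(J+\|\hat\beta\|^2/N)$.

We now bound these two terms.
First, $\|\hat\beta\|\lesssim\|\mathbf y\|$.
Second, Proposition~\ref{prop:exact}(a) gives
\[
 J=(\Sigma\hat\theta-m)\T(\hat\Sigma+P^{-1})^{-1}(\Sigma\hat\theta-m)
 \le2(\Sigma\hat\theta-m)\T\Sigma^{-1}(\Sigma\hat\theta-m)\le2\cL(\hat\theta).
\]
It also gives $\cL(\hat\theta)\le2+4(\|X\hat\theta\|^2/N+\|\hat\theta\|^2)$.
Here $X\hat\theta=\mathbf y-(W+\lambda)\hat\beta$ and $\|\hat\theta\|^2=\hat\beta\T X\hat\theta/N$, so $J\lesssim1+\|\mathbf y\|^2/N$.
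Consequently,
\begin{equation}\label{eq:randdiff}
 \E\big[1_\cE|F_t-F_0-t\hat R|\big]\lesssim t^2 .
\end{equation}

Equations~\eqref{eq:Fclose}, \eqref{eq:detdiff}, and \eqref{eq:randdiff} give
\[
 \E\big[1_\cE|\hat R-\RDE|\big]\lesssim\delta^{1/3}/t+t\lesssim\delta^{1/6}.
\]
The event $\cE$ is determined by the inputs and shots, so the conditional Jensen inequality gives the same bound for $R$.
This proves Theorem~\ref{thm:main}.\qed

\section{Proofs of the Corollaries}\label{app:cor}
We return to the original units and to the usual meaning of asymptotic notation.
Equation~\eqref{eq:RDEh} is unchanged, and $T(\kappa_\lambda^2)=(x\T M\Sigma Mx+\bar v)/N$ with $M=M_{\kappa_\lambda}$.

\begin{lemma}\label{lem:flat}
Suppose that constants $\kappa$ satisfy $N\kappa\to\infty$.
Suppose also that $\kappa_\lambda(u)/\kappa\to1$ and $\bar v(u)/(N\kappa^2)\to\eta_0<1$, uniformly in $u$.
Then $\RDE=\cL(\theta_\kappa)/(1-\eta_0)+o(1)$.
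\end{lemma}
\begin{proof}
We have $M\Sigma M\preceq(\sup\kappa_\lambda)M\preceq\sup\kappa_\lambda$.
Thus $T(\kappa_\lambda^2)=(\eta_0+o(1))\kappa_\lambda^2$ uniformly.
Positivity of $T$ and Eq.~\eqref{eq:RDEh} give $\RDE=\cL(\theta_{\kappa_\lambda})/(1-\eta_0+o(1))$.

The vector $\theta_\kappa$ minimizes $J(\theta)=\cL(\theta)+\kappa\|\theta\|^2$, and $J(\theta_\kappa)\le1$.
The vector $\theta_{\kappa_\lambda}$ minimizes a function that lies within a factor $1+o(1)$ of $J$.
Hence
\[
 \|\Sigma^{1/2}(\theta_{\kappa_\lambda}-\theta_\kappa)\|^2\le J(\theta_{\kappa_\lambda})-J(\theta_\kappa)=o(1),
\]
and so $\cL(\theta_{\kappa_\lambda})=\cL(\theta_\kappa)+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
By Eq.~\eqref{eq:lcbound}, $\lambda_c=o(\lambda)$.
Thus $\Delta\to1/2$ and $\epsilon_N\le N^{-c/6+o(1)}$.
Proposition~\ref{prop:kappa} gives $\kappa_\lambda/\lambda\to1$ uniformly.
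Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:flat} with $\kappa=\lambda$ and $\eta_0=0$.
If $N$ grows at least exponentially in $n$, then $\epsilon_N$ and $N^{-2}$ are summable in $n$.
Markov's inequality and the Borel--Cantelli lemma give almost sure convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:homog}]
Homogeneity gives $x\T(\Sigma+t)^{-1}x=\df_1(t)$.
Differentiating in $t$ shows that also $x\T\Sigma(\Sigma+t)^{-2}x=\df_2(t)$.
For a constant $\kappa$, we have $M_\kappa=\kappa(\Sigma+\kappa)^{-1}$, so $\zeta_\kappa=\kappa(1-\df_1(\kappa)/N)$ and $\Lambda_\kappa=\Lambda(\kappa)$.
The iteration in Appendix~\ref{app:kappa} therefore stays among the constants.
Hence $\kappa_\lambda$ is constant, with $\zeta_{\kappa_\lambda}>0$, for every $\lambda>\lambda_c$.
This identifies both $\kappa_\lambda$ and $\lambda_c$.
Finally, $T(\kappa^2)=\eta\kappa^2$.
Proposition~\ref{prop:kappa} forces $\eta<1$, and Eq.~\eqref{eq:RDEh} is a geometric series.
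\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\subsection{Above the Critical Ridge}
In case (i), $\bar v(u)=(1-x\T\Sigma x)/S$ and $\|\Sigma\|^2\le\E\,k^2\le\E\,k\to0$.
Also $1/N=o(\lambda_*)$.
For any $\lambda>\lambda_c$, Eq.~\eqref{eq:sce} shows that $\kappa_+=\sup\kappa_\lambda$ satisfies
\begin{equation}\label{eq:kplus}
 \kappa_++\frac{1-\|\Sigma\|}{NS\kappa_+}\le\lambda+\frac1N .
\end{equation}
Thus $\lambda_c\ge(1-o(1))\lambda_*$, and Eq.~\eqref{eq:lcbound} gives the matching upper bound.

Let $z_0>1$.
The constant $\kappa$ in Eq.~\eqref{eq:swap} is the larger root of $\kappa+1/(NS\kappa)=\lambda$, so $\Lambda_\kappa\le\lambda$.
By Eqs.~\eqref{eq:compare} and \eqref{eq:kplus}, $\kappa\le\kappa_\lambda\le(1+o(1))\kappa$.
Lemma~\ref{lem:flat} applies with $\eta_0=(z_0+\sqrt{z_0^2-1})^{-2}$ and gives Eq.~\eqref{eq:swap}.
Since $\lambda\ge N^{-1+c/2}$, we have $\epsilon_N\to0$.

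In case (ii), we have
\begin{equation}\label{eq:sandwich}
 c\kappa+\frac{\bar v}{N\kappa}\le\Lambda(\kappa)\le\kappa+\frac{\bar v}{N\kappa},
 \qquad \lambda_c=\min_{\kappa>0}\Lambda(\kappa).
\end{equation}
Let $z_0>1$.
Then $\lambda-\lambda_c\le\kappa_\lambda\le\lambda/c$.
Convexity gives $1-\eta=\Lambda'(\kappa_\lambda)\ge(\lambda-\lambda_c)/\kappa_\lambda$, so $\RDE$ is bounded.
Moreover, $\Delta\ge N^{-o(1)}$, and $\delta$ decreases with $\lambda$.
Again $\epsilon_N\to0$.

\subsection{At and below the Critical Ridge}
Let $z_0\le1$, and let $\nu_N$ be the empirical eigenvalue distribution of $\hat K/(N\lambda_*)$.
Put $b_N=\inf\bar v/(N\lambda_*^2)$.
In case (i), $b_N\to1/4$.
In case (ii), Eq.~\eqref{eq:sandwich} gives $1/4\le b_N\le1/(4c)$.
Keeping only the label-noise contribution to the last term of Eq.~\eqref{eq:risk}, we obtain
\begin{equation}\label{eq:lower}
 R\ge\sigma^2b_N\int\frac{d\nu_N(r)}{(r+\lambda/\lambda_*)^2}.
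\end{equation}
We identify the limit points of $\nu_N$ and show that the limiting integral is infinite.
The second step follows Biane's analysis of free convolution with a semicircle law~\cite{biane}.

\paragraph{Step 1: Limit points.}
Place all problems on one probability space.
It suffices to find, within any subsequence, a further subsequence on which $R\to\infty$ almost surely.
In case (i), set $\pi_N=0$.
In case (ii), let $\pi_N$ put mass $1/N$ at each eigenvalue of $\Sigma/\lambda_*$.
Pass to a subsequence on which $b_N\to b>0$ and $\pi_N\to\pi$ weakly on the compact interval $[0,\infty]$.
The mass of $\pi$ is at most $1-c$.
Define
\[
 \Lambda_\infty(\kappa)=\kappa-\kappa\int\frac{\xi}{\xi+\kappa}\,d\pi(\xi)+\frac b\kappa,
\]
where the integrand equals $1$ at $\xi=\infty$.
This function is analytic off $(-\infty,0]$.
In both cases, $\Lambda_\infty\ge1$ on $(0,\infty)$.

Apply Theorem~\ref{thm:main} with ridge $z\lambda_*$ for each rational $z>1$.
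On a further subsequence, almost surely and for all such $z$, the measure $\nu_N$ is eventually supported in $(-z,\infty)$, and
\[
 \int\frac{d\nu_N(r)}{r+z}-\lambda_*\E[1/\kappa_{z\lambda_*}]\to0 .
\]
Fix such an outcome and any vague limit point $\nu$ of $\nu_N$.
Then $\nu$ is supported in $[-1,\infty)$.
Let $m(z)=\int(r+z)^{-1}d\nu(r)$.
The estimates on $\kappa_\lambda$ in the previous subsection give $m(z)>0$ and
\begin{equation}\label{eq:limit}
 \Lambda_\infty(1/m(z))=z
\end{equation}
for rational $z>1$.
By the identity theorem, Eq.~\eqref{eq:limit} also holds for $\operatorname{Im}z>0$.

\paragraph{Step 2: Divergence.}
Suppose that $J:=\int(r+z_0)^{-2}d\nu(r)<\infty$.
Take $z=z_0+i\epsilon$ and let $\epsilon\downarrow0$.
Then $m=m(z)$ tends to a real number $m_0$, and $J_\epsilon:=-\operatorname{Im}m/\epsilon$ tends to $J>0$.
Write $g(\xi)=\xi/(\xi+1/m)$.
Equation~\eqref{eq:limit} and its imaginary part give
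\[
 zm-bm^2=1-\int g\,d\pi,\qquad
 1-\int|g|^2d\pi-b|m|^2=\frac{|m|^2}{J_\epsilon}.
\]
The second identity and Cauchy--Schwarz give $|\int g\,d\pi|\le\sqrt{1-c}$.
The first then gives $z_0m_0-bm_0^2>0$, so $m_0>0$.
Passing to the limit in both identities, we find
\[
 \Lambda_\infty(1/m_0)=z_0\le1,\qquad \Lambda_\infty'(1/m_0)=m_0^2/J>0 .
\]
This contradicts $\Lambda_\infty\ge1$.
Hence $J=\infty$ for every limit point $\nu$.

Finally, bound the integrand in Eq.~\eqref{eq:lower} from below by $[(r+\lambda/\lambda_*)^2+\epsilon^2]^{-1}$.
Take the vague limit, and then let $\epsilon\downarrow0$.
This gives $R\to\infty$.\qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
\paragraph{State designs.}
Let $d=2^n$.
The Haar moment formulas show that $\Sigma$ has eigenvalue $1/d$ on the identity and $1/(d(d+1))$ on traceless matrices.
The projections of a pure state onto these two spaces have constant norms.
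Also $\E'k=1/d$ and $\E'k^2=2/(d(d+1))$ for every $u$.
Thus the model is homogeneous.
For a traceless Hermitian matrix $A$,
\[
 \E(\Tr A\rho)^4=\frac{3(\Tr A^2)^2+6\Tr A^4}{d(d+1)(d+2)(d+3)}\le9\big[\E(\Tr A\rho)^2\big]^2 .
\]
Adding a multiple of the identity and using the triangle inequality gives $\E(\theta\T x)^4\le16(\theta\T\Sigma\theta)^2$.
Moreover, $\tau\le(\log^2N)/N\le\xi e^{o(n)}$.

\paragraph{The TPA.}
Here $x=\bigotimes_j(1,-\sin\vartheta_j,\cos\vartheta_j)/\sqrt2$ and $\Sigma=\diag(\frac12,\frac14,\frac14)^{\otimes n}$.
Translations of the angles act transitively and preserve the input distribution.
They act on $x$ by orthogonal matrices that commute with $\Sigma$.
Thus the model is homogeneous.

Let $f(\vartheta)=a+\sqrt2\,b\cos(\vartheta+\vartheta_0)$ with $a^2+b^2=1$.
Then $\E f^4=1+4b^2-\frac72b^4\le15/7$.
Applying this one coordinate at a time, with Minkowski's integral inequality, gives
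\[
 \E(\theta\T x)^4\le(15/7)^n(\theta\T\Sigma\theta)^2 .
\]
A uniformly chosen eigenvalue of $\Sigma$ equals $2^{-n-j}$, where $j\sim\mathrm{Bin}(n,2/3)$.
For $t=\xi\,4^{n^{2/3}}$, Hoeffding's inequality gives
\[
 \df_1(t)/p\le e^{-2n^{1/3}}+2^{-n^{2/3}}=o(n^{-2}).
\]
Hence $\tau\le t=\xi e^{o(n)}$.

\paragraph{The error bound.}
Equation~\eqref{eq:sce} and Proposition~\ref{prop:kappa} give $\bar v\le N\lb^2$.
The last term of $\delta$ is therefore at most $(N\E\,w)^{-1/2}$, whatever the value of $S$.
For both tests and both models, $\E\,w\ge2^{-n-1}$ for large $n$.
Thus $\delta=O(2^{-n/2})$ for designs, and $\delta=O((5/7)^n+(2/3)^{n/2})$ for the TPA.
The hypothesis on $\lambda$ gives $\Delta\ge e^{-cn-o(n)}$.
For a sufficiently small absolute $c$, it follows that $\epsilon_N\le e^{-cn}$.

\paragraph{The peak.}
Let $N=p$, $S=\infty$, and $\lambda=2e^{-cn}\xi$.
Then $\lambda_c=0$ and
\[
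 1-\eta\le2\big(1-\df_1(\kappa_\lambda)/p\big)=2\lambda/\kappa_\lambda .
\]
If $\kappa_\lambda\ge e^{-cn/2}\xi$, the last expression tends to zero.
Otherwise, $\kappa_\lambda$ is exponentially smaller than all but $o(p)$ eigenvalues of $\Sigma$, and the middle expression tends to zero.\qed

\end{document}
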